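\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\numberwithin{equation}{section}

\begin{document}
\title{Plancherel-Rotach formulae for products of Ginibre matrices with repeated factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract} Let \(Y\) be a product of a fixed number of complex Ginibre matrices whose dimensions differ by fixed amounts. The same matrix, but not its adjoint, may occur several times, so that \(Y\) spells a word. We prove a Plancherel-Rotach formula for the average characteristic polynomial of \(Y^*Y\), valid away from the two endpoints of the limiting spectrum. Each maximal repeat in the word multiplies the amplitude known for independent matrices by one elementary factor. The proof rests on an integral over a unitary group, on which the real part of the phase is a constant minus a sum of squares. For every fixed word the zeros in the bulk are eventually real and simple, their limit law is the Fuss-Catalan distribution, and the first correction to their positions determines the lengths of all maximal repeats. In contrast, in every fixed even dimension there are words for which the polynomial has no real zero.

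\section{Introduction}

Products of independent Ginibre matrices form an exactly solvable model \cite{AIK,KZ}. Their average characteristic polynomials are hypergeometric, and Neuschel \cite{N} proved three things about them: all zeros are real, a formula of Plancherel-Rotach type describes the oscillations, and the zeros follow the Fuss-Catalan distribution. In this paper we ask what becomes of these three statements if some of the factors are the same matrix.

Fix a word \(a_1a_2\ldots a_r\) and integers \(\nu_0=0\), \(\nu_1,\ldots,\nu_r\geq0\) such that
\begin{equation}\label{comp}
a_i=a_j\quad\Longrightarrow\quad \nu_i=\nu_j\ \text{ and }\ \nu_{i-1}=\nu_{j-1}.
\end{equation}
Put \(N_j=n+\nu_j\) and \(\nu=\nu_1+\ldots+\nu_r\). Let \(X_j\) be an \(N_j\times N_{j-1}\) matrix of independent standard complex Gaussians, where \(X_i=X_j\) if \(a_i=a_j\) and different letters give independent matrices. For square matrices (\ref{comp}) is no restriction. We study
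\[Y=X_r\cdots X_1,\qquad P_n(x)=\E\det(x-Y^*Y),\qquad p_n(x)=n^{-rn}P_n(n^rx).\]

If all letters are distinct, the coefficients of \(P_n\) are quotients of factorials. Both \cite{N} and the recent work on these polynomials \cite{VA,KM} start from that fact, which is lost when a letter is repeated. Much is known about the matrices themselves. The eigenvalues of \(n^{-r}Y^*Y\) have the Fuss-Catalan limit law for powers \cite{AGT} and, by a theorem of Dubach and Peled \cite{DP}, for all words in square matrices. For powers, \(\E\tr Y^*Y\) is known exactly (see \cite{SD}), which gives one coefficient of \(P_n\). Guionnet, Huang and Wang \cite{GHW} have proved bulk universality for noncomposite polynomials in Wigner matrices. These results do not evaluate the sign-changing average \(P_n(x)\). To our knowledge its oscillations and zeros have not been studied for words with repeated letters.

The answer involves a notion from string matching \cite[Section 7.12]{G}. A \emph{maximal repeat} of length \(\ell\geq1\) is a pair of positions \(i<j\) with
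\[a_i\ldots a_{i+\ell-1}=a_j\ldots a_{j+\ell-1},\]
such that this equality can be prolonged neither to the left nor to the right. The two subwords may overlap. Let \(m_\ell\) be the number of maximal repeats of length \(\ell\). For the power \(Y=X^r\), for instance, \(m_1=\ldots=m_{r-1}=1\). Define
\begin{equation}\label{En}
D_\ell(w)=w^\ell(\ell+1-\ell w),\qquad
\mathcal E_n(w)=\frac{e^{nr(w-1)}}{(w-1)^n\,w^{\nu}\,D_r(w)^{1/2}}\ \prod_{\ell=1}^{r-1}D_\ell(w)^{-m_\ell},
\end{equation}
where \(D_r(w)^{1/2}\) means \(w^{r/2}(r+1-rw)^{1/2}\) with principal branches. With \(x^*=(r+1)^{r+1}/r^r\), we use on \((0,x^*)\) the coordinates of \cite{N},
\begin{equation}\label{coord}
x=\rho(\varphi)=\frac{(\sin(r+1)\varphi)^{r+1}}{\sin\varphi\,(\sin r\varphi)^r},\qquad
w_\pm=\frac{\sin(r+1)\varphi}{\sin r\varphi}\,e^{\pm i\varphi},\qquad 0<\varphi<\frac{\pi}{r+1}.
\end{equation}
Our main result, Theorem \ref{PR}, states that
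\[p_n(x)=2\re\mathcal E_n(w_+)+O\big(|\mathcal E_n(w_+)|/n\big),\qquad n\to\infty,\]
uniformly on compact subsets of \((0,x^*)\), and it gives the corresponding formula off \([0,x^*]\). For distinct letters the product in (\ref{En}) equals one and this is Neuschel's formula. His Hessian determinant \(D_r\) thus turns out to be one member of a family: it belongs to the trivial match of the word with itself.

Theorem \ref{ZD} shows that for a fixed word and large \(n\) the zeros in the bulk are real and simple. It locates each of them up to \(O(n^{-2})\) and gives the Fuss-Catalan limit. By Theorem \ref{INV}, two words of equal length have the same bulk zeros up to \(o(1/n)\) exactly when they have the same \(\nu\) and the same numbers \(m_\ell\). The reality of \emph{all} zeros does not survive. Theorem \ref{NR} gives words in three letters whose rescaled zeros, for fixed \(n\) and growing length, become equally spaced on a circle.

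The proof in \cite{N} applies the method of saddle points on an \(r\)-dimensional torus. We replace the torus by a group of unitary \(2r\times2r\) matrices. Three ingredients are borrowed: linearization and the matrix Dyson equation \cite{HT}, a form of bosonization \cite{LSZ}, and the balanced polar decomposition of Ajanki, Erd\H{o}s and Kr\"uger \cite{AEK} with its associated contraction. We prove the versions we need. The point is that this decomposition, which was designed for stability estimates, supplies a global contour of integration through the saddle points. The Hessian then splits into one block for each run of matching letters.

\section{Auxiliary Results}

We begin with the method of saddle points, in a form that allows a parameter.

\begin{theorem}\label{SP}
Let \(\Phi(t,z)\) and \(q(t,z)\) be holomorphic near \([-a,a]^d\times\{z_0\}\), with \(q(0,z_0)\neq0\). Suppose that \(t=0\) is a critical point of \(\Phi(\cdot,z_0)\), that it is the only maximum point of \(\re\Phi(\cdot,z_0)\) on the cube, and that \(-\re\Hess\Phi(0,z_0)\) is positive definite. Let \(t_z\) be the critical point of \(\Phi(\cdot,z)\) near \(0\). Then, uniformly for \(z\) near \(z_0\),
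\[\int_{[-a,a]^d}e^{n\Phi(t,z)}q(t,z)\,dt=\Big(\frac{2\pi}{n}\Big)^{d/2}\frac{e^{n\Phi(t_z,z)}q(t_z,z)}{\sqrt{\det(-\Hess\Phi(t_z,z))}}\,\big(1+O(1/n)\big).\]
The root is the product of the principal square roots of the eigenvalues, all of which have positive real part.
\end{theorem}

This is standard; compare \cite[Theorem 2.1]{N}. One translates the cube by \(t_z\), at the cost of exponentially smaller boundary terms. On the new cube the real part of \(\Phi\) decreases at least quadratically away from \(t_z\), and Laplace's method applies.

We take the following facts from \cite[Section 3]{N}. The Fuss-Catalan distribution \(\mu_r\) has a positive density \(v\) on \((0,x^*)\), and
\begin{equation}\label{f}
\mu_r\big([\rho(\varphi),x^*]\big)=\frac{f(\varphi)}{\pi},\qquad f(\varphi)=(r+1)\varphi-r\,\frac{\sin(r+1)\varphi}{\sin r\varphi}\sin\varphi .
\end{equation}
On \(\mathbb C\setminus[0,x^*]\) the function \(w(x)=\int\frac{x}{x-y}\,d\mu_r(y)\) satisfies
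\begin{equation}\label{tri}
w^{r+1}=x(w-1).
\end{equation}
Its boundary values are \(w(x\mp i0)=w_\pm\), and it tends to \(1+1/r\) at \(x^*\). Note that \(\im w(x)\) and \(\im x\) have opposite signs, and that \(0<w(x)<1+1/r\) for real \(x\notin[0,x^*]\). Hence \(\mathcal E_n(w(x))\) is holomorphic and free of zeros off \([0,x^*]\). As simple roots of (\ref{tri}), \(w_+\) and \(w_-\) continue analytically in \(x\) to a neighborhood of \((0,x^*)\).

Next we set up the integral. We label the coordinates of \(\mathbb C^{2r}\) by \(1^-,1^+,\ldots,r^-,r^+\), thinking of \(j^-\) as the domain and of \(j^+\) as the range of \(X_j\). The \emph{level} of \(j^-\) is \(j-1\) and that of \(j^+\) is \(j\). A matrix is \emph{level-diagonal} if it is block diagonal with respect to the levels
\[\{1^-\},\ \{1^+,2^-\},\ \ldots,\ \{(r-1)^+,r^-\},\ \{r^+\}.\]
Let \(\mathcal A\) be the \(*\)-algebra of matrices whose entries between levels \(i\) and \(j\) vanish unless \(\nu_i=\nu_j\). Let \(\mathcal U\) be its unitary group, with Haar measure \(dV\). For square factors \(\mathcal U=U(2r)\).

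For \(G\in\mathcal A\) let \(\widehat G\) be the block matrix with blocks \(G_{\alpha\beta}I\), in which an index of level \(j\) carries \(N_j\) rows, and put \(\chi(G)=\det\widehat G\). The function \(\chi\) is multiplicative, has modulus one on \(\mathcal U\), and equals \((\det G)^n\) times a polynomial independent of \(n\). For each letter \(a\) put \(E_a=\sum_{j:a_j=a}e_{j^+}e_{j^-}^*\), and let
\[S[G]=\sum_a\big(E_aGE_a^*+E_a^*GE_a\big).\]
Thus \(S[G]_{i^\pm j^\pm}=G_{i^\mp j^\mp}\) if \(a_i=a_j\), and all other entries of \(S[G]\) vanish. By (\ref{comp}), \(S\) maps \(\mathcal A\) into itself. Finally, with \(\sigma=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\), put
\[A=z\oplus\sigma\oplus\ldots\oplus\sigma\oplus z,\qquad \Psi(G)=\tr\Big(AG-\tfrac12GS[G]\Big),\qquad \epsilon_n=(-1)^{N_1+\ldots+N_{r-1}}.\]

\begin{lemma}\label{INT}
For every \(z\neq0\) and every invertible \(Q\in\mathcal A\),
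\[C_n\,\epsilon_nz^{\nu_r}p_n(z^2)=\int_{\mathcal U}\frac{e^{n\Psi(QVQ^*)}}{\chi(QVQ^*)}\,dV,\qquad\text{where}\quad C_n=\int_{\mathcal U}\frac{e^{n\tr V}}{\chi(V)}\,dV.\]
\end{lemma}

\begin{proof}
Let \(\mathcal X\) have the blocks \(X_j\) at \((j^+,j^-)\) and \(X_j^*\) at \((j^-,j^+)\), and zeros elsewhere. Eliminating the levels \(1,\ldots,r-1\) in turn by Schur complements gives
\begin{equation}\label{lin}
\det\big(\widehat A-n^{-1/2}\mathcal X\big)=\epsilon_n\det\begin{pmatrix}z&-n^{-r/2}Y^*\\-n^{-r/2}Y&z\end{pmatrix}=\epsilon_nz^{\nu_r}\det(z^2-n^{-r}Y^*Y).
\end{equation}
For the rest of the proof let \(A\) vary in \(\mathcal A\), and let \(\partial_{st}\) denote differentiation with respect to an entry of the large matrix. By Wick's formula the expectation of the left side of (\ref{lin}) is \((e^{\Delta/n}\det)(\widehat A)\), where
\[\Delta=\sum_{a_i=a_j}\sum_{k,l}\partial_{(i^+,k),(i^-,l)}\,\partial_{(j^-,l),(j^+,k)}.\]
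Here \((i,j)\) runs through ordered pairs, including \(i=j\). On the determinant and on all its derivatives we have \(\partial_{st}\partial_{s't'}=-\partial_{st'}\partial_{s't}\). After this exchange the sums over \(k\) and \(l\) separate, and the chain rule yields
\begin{equation}\label{heat}
\E\det\big(\widehat A-n^{-1/2}\mathcal X\big)=\exp\Big(-\frac1n\sum_{a_i=a_j}\frac{\partial^2}{\partial A_{i^+j^+}\,\partial A_{j^-i^-}}\Big)\chi(A).
\end{equation}
By invariance of the Haar measure, \(\int_{\mathcal U}e^{n\tr AV}\chi(V)^{-1}dV=C_n\chi(A)\) for unitary \(A\). Both sides are entire, so this holds on all of \(\mathcal A\). Replacing \(A\) by \(Q^*AQ\) we get
\[C_n\chi(A)=\int_{\mathcal U}e^{n\tr AG}\chi(G)^{-1}\,dV,\qquad G=QVQ^*.\]
The operator in (\ref{heat}) multiplies this integrand by \(\exp(-n\sum_{a_i=a_j}G_{j^+i^+}G_{i^-j^-})\), which is \(\exp(-\frac n2\tr GS[G])\).
\end{proof}

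The critical points of \(\Psi-\log\det\) are the solutions of the matrix Dyson equation
\begin{equation}\label{MDE}
A=M^{-1}+S[M].
\end{equation}
The relevant solutions are the same for all words, but their Hessians are not.

\begin{lemma}\label{SAD}
Let \(z\neq0\) and \(w^{r+1}=z^2(w-1)\). Then the level-diagonal matrix \(M\) with blocks
\[M_0=M_r=\frac wz,\qquad M_j=\begin{pmatrix}w^{r+1-j}/z&w\\w&w^{j+1}/z\end{pmatrix}\quad(0<j<r)\]
solves (\ref{MDE}), and
\[\Psi(M)=2r+r(w-1),\qquad \chi(M)=\epsilon_nz^{-\nu_r}(w-1)^nw^\nu.\]
The operator \(T[G]=MS[G]M\) on \(\mathcal A\) satisfies
\begin{equation}\label{det}
\det(1-T)=D_r(w)\prod_{\ell=1}^{r-1}D_\ell(w)^{2m_\ell}.
\end{equation}
As \(z\to\infty\) and \(w\to1\), \(T\) tends to a nilpotent operator.
\end{lemma}

\begin{proof}
The matrix \(S[M]\) is diagonal, with entry \(w^j/z\) at \(j^+\) and \(w^{r+1-j}/z\) at \(j^-\). For \(0<j<r\) we have
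\[\det M_j=-w,\qquad M_j^{-1}=\begin{pmatrix}-w^j/z&1\\1&-w^{r-j}/z\end{pmatrix}.\]
Together with \(z/w+w^r/z=z\) this gives (\ref{MDE}) and the value of \(\chi(M)\). It follows that \(\Psi(M)=2r+\frac12\tr MS[M]=2r+r(w-1)\).

Since \(T[G]\) depends only on the coordinates \(G_{i^\pm j^\pm}\) with \(a_i=a_j\), we may compress \(T\) to these coordinates without changing its nonzero eigenvalues. For \(a_i=a_j\) we have
\begin{align*}
T[G]_{i^+j^+}&=z^{-2}w^{2r+2-i-j}\,G_{i^-j^-}+w^2\,G_{(i+1)^+(j+1)^+},\\
T[G]_{i^-j^-}&=z^{-2}w^{i+j}\,G_{i^+j^+}+w^2\,G_{(i-1)^-(j-1)^-}.
\end{align*}
In each line the last term is present only if the two shifted positions exist and carry equal letters. In the coordinates given by \(G_{i^+j^+}=w^{r+1-j}u_{ij}\) and \(G_{i^-j^-}=w^iu'_{ij}\), the map becomes
\[u_{ij}\mapsto(w-1)u'_{ij}+wu_{i+1,j+1},\qquad u'_{ij}\mapsto(w-1)u_{ij}+wu'_{i-1,j-1}.\]
It is nilpotent at \(w=1\). It also splits according to the maximal runs \((i,j),(i+1,j+1),\ldots\) in the set \(\{(i,j):a_i=a_j\}\). With \(L\) the upper shift on \(\mathbb C^\ell\), a run of length \(\ell\) contributes
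\[\det\begin{pmatrix}1-wL&1-w\\1-w&1-wL^{\mathsf T}\end{pmatrix}=\det\big((1-wL)(1-wL^{\mathsf T})-(w-1)^2\big).\]
The matrix on the right is \(w\) times the tridiagonal matrix with diagonal \((2,\ldots,2,2-w)\) and neighboring entries \(-1\). Its determinant is therefore \(D_\ell(w)\). The pairs \((i,i)\) form one run of length \(r\), and each maximal repeat gives two runs, which are mirror images of each other.
\end{proof}

We shall use \(M\) in two cases, the bulk and the exterior:
\[\text{(B)}\quad z=\sqrt{\rho(\varphi)}>0,\ \ w=w_+;\qquad\qquad\text{(E)}\quad z^2\notin[0,x^*],\ \ w=w(z^2).\]
Write \(\im M=(M-M^*)/2i\) and \(T_0[G]=M^*S[G]M\). The map \(T_0\) preserves positive semidefiniteness.

\begin{lemma}\label{POS}
In both cases \(\im M\) is a real multiple of a positive definite level-diagonal matrix \(\Gamma\) with the following properties. In case (B), \(\Gamma=\im M\) and \(T_0[\Gamma]=\Gamma\). In case (E), \(T_0[\Gamma]\leq\Gamma\) and \(T_0^k[\Gamma]\to0\) as \(k\to\infty\).
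\end{lemma}

\begin{proof}
Let \(\Pi\) be the projection onto the levels \(0\) and \(r\). From (\ref{MDE}) and its adjoint,
\begin{equation}\label{diff}
M^*-M=(z-\bar z)M^*\Pi M+T_0[M^*-M].
\end{equation}
In case (B) this shows that \(\im M\) is fixed by \(T_0\). Its diagonal entries have the form \(|w|^j\sin(j\varphi)/z\) with \(1\leq j\leq r\), so they are positive. Since \(z^2=|w|^r\sin((r+1)\varphi)/\sin\varphi\), we get for \(0<j<r\)
\begin{align*}
\det\im M_j&=\frac{|w|^2\sin\varphi}{\sin(r+1)\varphi}\Big(\sin(r+1-j)\varphi\,\sin(j+1)\varphi-\sin\varphi\,\sin(r+1)\varphi\Big)\\
&=\frac{|w|^2\sin\varphi\,\sin j\varphi\,\sin(r-j)\varphi}{\sin(r+1)\varphi}>0.
\end{align*}

In case (E) the matrix \(M=M(z)\) is holomorphic on a connected domain and \(M(z)^*=M(\bar z)\). Put \(\Gamma=(M^*-M)/(z-\bar z)\), extended continuously to real \(z\). By (\ref{diff}),
\[\Gamma=\Gamma_k+T_0^k[\Gamma],\qquad\text{where}\quad\Gamma_0=0,\quad\Gamma_{k+1}=M^*(\Pi+S[\Gamma_k])M.\]
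The \(\Gamma_k\) increase, and \(\Pi+S[\Gamma_k]\) is diagonal. No entry of a block \(M_j\) vanishes, so by induction the diagonal of \(\Gamma_{k+1}\) is positive on the levels \(0,\ldots,k\). Consequently \(\Gamma_{r+2}>0\). Thus \(\Gamma\geq0\) implies \(\Gamma>0\), and the set of \(z\) with \(\Gamma\geq0\) is open and closed. It contains all large real \(z\), because there \(T_0=T\) has spectral radius less than one, so that \(\Gamma=\lim\Gamma_k\). Hence \(\Gamma>0\) everywhere. Finally \(T_0[\Gamma]=\Gamma-\Gamma_1\leq\Gamma\), and \(T_0^{r+2}[\Gamma]=\Gamma-\Gamma_{r+2}\leq c\,\Gamma\) for some \(c<1\).
\end{proof}

The last lemma takes the place of the trigonometric inequality \cite[Lemma 2.2]{N}.

\begin{lemma}\label{MAX}
In both cases \(M=QUQ^*\) with \(Q\in\mathcal A\) and \(U\in\mathcal U\), in such a way that the function \(V\mapsto\re\Psi(QVQ^*)\) attains its maximum on \(\mathcal U\) exactly at the two points \(U,U^*\) in case (B), and exactly at \(U\) in case (E). These maxima are nondegenerate.
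\end{lemma}

\begin{proof}
The matrix \(B=\Gamma^{-1/2}M\Gamma^{-1/2}\) is invertible, and it is normal because its imaginary part is scalar. Following \cite{AEK}, put \(|B|=(B^*B)^{1/2}\) and
\[Q=\Gamma^{1/2}|B|^{1/2},\qquad U=B|B|^{-1},\qquad J=|B|^{-1},\qquad F[Z]=Q^*S[QZQ^*]Q.\]
Then \(Q,U,J\) are level-diagonal, \(U\) is unitary and commutes with \(J\), and \(M=QUQ^*\), \(\Gamma=QJQ^*\). The map \(Z\mapsto QZQ^*\) conjugates \(Z\mapsto U^*F[Z]U\) to \(T_0\). So Lemma \ref{POS} gives \(F[J]\leq J\), and in case (B) it gives \(F[J]=J=\im U\).

We have \(F[Z]=\sum_CCZC^*\), where \(C\) runs through the matrices \(Q^*E_aQ\) and their adjoints. Hence \(F\) preserves positivity and is self-adjoint for the Hilbert-Schmidt product. Every Hermitian \(Z\) satisfies \(-cJ\leq Z\leq cJ\) for some \(c\), and then so do all \(F^k[Z]\). Therefore the spectrum of \(F\) lies in \([-1,1]\).

Equation (\ref{MDE}) reads \(Q^*AQ=U^{-1}+F[U]\). With \(Z=V-U\) it follows that
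\begin{equation}\label{exact}
\Psi(QVQ^*)-\Psi(M)=\tr(U^{-1}Z)-\tfrac12\tr(ZF[Z]).
\end{equation}
For unitary \(V\) we have \(\re\tr(U^{-1}Z)=-\frac12\tr Z^*Z\). Writing \(Z=Z_1+iZ_2\) with Hermitian \(Z_1,Z_2\), we obtain
\begin{equation}\label{sos}
\re\Psi(QVQ^*)-\re\Psi(M)=-\tfrac12\tr\big(Z_1(1+F)[Z_1]\big)-\tfrac12\tr\big(Z_2(1-F)[Z_2]\big)\leq0.
\end{equation}
The quadratic form on the right vanishes if and only if
\begin{equation}\label{eq}
F[Z_1]=-Z_1\ \text{ and }\ F[Z_2]=Z_2,\qquad\text{that is,}\qquad F[Z]=-Z^*.
\end{equation}
To find the maximum points we solve (\ref{eq}) for \(Z=V-U\). To prove nondegeneracy at \(U\) we solve it for tangent vectors \(Z=iUH\) with \(H\) Hermitian.

\emph{Case (E).} If \(Z=V-U\), then \(-Z^*=V^*ZU^*\), and (\ref{eq}) becomes \(Z=VF[Z]U\). For \(Z=iUH\) the same holds with \(V=U\). Choose \(c\) such that \(\mathbf Z=\left(\begin{smallmatrix}cJ&Z\\Z^*&cJ\end{smallmatrix}\right)\geq0\), and iterate the positivity preserving map
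\[\mathbf Z\mapsto\sum_C(VC\oplus U^*C)\,\mathbf Z\,(VC\oplus U^*C)^*.\]
The upper right block remains \(Z\). The upper left block stays bounded since \(F\) is a contraction. The lower right block tends to zero by Lemma \ref{POS}. Hence \(Z=0\).

\emph{Case (B).} We first show that every Hermitian fixed point of \(F\) is a multiple of \(J\). Put \(R=QQ^*\) and \(b_\alpha=Q^*e_\alpha\). The number \(b_{j^+}^*b_{(j+1)^-}\) is the off-diagonal entry of \(R\) on level \(j\), and it is not zero. Indeed, \(MR^{-1}M^*=R\). If that block of \(R\) were \(\operatorname{diag}(t_1,t_2)\), we would get
\[w^{r+1-j}\,\bar w/t_1+w\,\bar w^{j+1}/t_2=0.\]
This is impossible, because the arguments of the two terms differ by \(r\varphi\in(0,\pi)\).

Let \(K=\sum_aQ^*E_aQ=\sum_jb_{j^+}b_{j^-}^*\). Vectors on different levels are orthogonal. So \(K^jb_{1^-}\) and \((K^*)^jb_{r^+}\) are nonzero multiples of \(b_{j^+}\) and \(b_{(r+1-j)^-}\) for \(1\leq j\leq r\), and \((K^*)^rK^r\) is a nonzero multiple of \(b_{1^-}b_{1^-}^*\). If a subspace is invariant under \(K\) and \(K^*\), then either it or its orthogonal complement contains \(b_{1^-}\), and hence all \(b_\alpha\). There is thus no proper nonzero invariant subspace.

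Now let \(F[Z']=Z'\) with \(Z'\) Hermitian, and choose \(c\in\mathbb R\) such that \(Z''=cJ-Z'\) is positive semidefinite and singular. From \(Z''=\sum_CCZ''C^*\) we see that \(\ker Z''\) is invariant under every \(C^*\), hence under \(K\) and \(K^*\). So \(Z''=0\), as claimed.

Let \(\Sigma\) be equal to \((-1)^j\) on level \(j\). It anticommutes with every \(C\), so \(F[\Sigma Z]=-\Sigma F[Z]\). The eigenspaces of \(F\) for \(1\) and \(-1\) are therefore spanned by \(J\) and \(\Sigma J\), and (\ref{eq}) means \(Z=(s\Sigma+it)J\) with real \(s,t\). On an eigenvector of \(U\) on level \(j\), with eigenvalue \(e^{i\theta}\), the matrix \(J\) acts as \(\sin\theta>0\). Put \(\tau=(-1)^j\cot\theta\). Then \(U+Z\) is unitary if and only if
\[2s\tau+2t+s^2+t^2=0\quad\text{for all these }\tau,\]
and \(Z\) is tangent to \(\mathcal U\) at \(U\) if and only if \(s\tau+t=0\) for all these \(\tau\).

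The numbers \(\tau\) are not all equal. On level \(0\) we have \(\theta=\varphi\), so otherwise \(U\) would be the scalar \(e^{i(\pi-\varphi)}\) on level \(1\). But \(M_{1^+1^+}=w^r/z\) has argument \(r\varphi<\pi-\varphi\). It follows that \(s=0\) in both problems. The first gives \(t\in\{0,-2\}\), that is, \(V\in\{U,U^*\}\), and the second gives \(Z=0\). Finally \(\Psi(G^*)=\overline{\Psi(G)}\) for real \(z\), so the maximum at \(U^*\) is nondegenerate too.
\end{proof}

\section{Main Results}

Let \(\kappa=\sum_\ell\ell m_\ell\) be the number of pairs \(i<j\) with \(a_i=a_j\). Since \(w_+-1=\frac{\sin\varphi}{\sin r\varphi}e^{i(r+1)\varphi}\), we can define \(R_\ell(\varphi)>0\) and \(\theta_\ell(\varphi)\in(0,\pi)\) by
\[R_\ell\,e^{-i\theta_\ell}=\ell+1-\ell w_+=1-\frac{\ell\sin\varphi}{\sin r\varphi}\,e^{i(r+1)\varphi}.\]
The phase shift of the word is
\begin{equation}\label{g}
g(\varphi)=-\Big(\frac r2+\nu+\kappa\Big)\varphi+\frac12\theta_r(\varphi)+\sum_{\ell=1}^{r-1}m_\ell\,\theta_\ell(\varphi).
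\end{equation}

\begin{theorem}[Plancherel-Rotach formula for a word]\label{PR}
Fix a word of length \(r\) and parameters \(\nu_j\) satisfying (\ref{comp}), and let \(n\to\infty\).

(a) Uniformly on closed subsets of \(\mathbb C\) disjoint from \([0,x^*]\),
\[p_n(x)=\mathcal E_n(w(x))\big(1+O(1/n)\big).\]

(b) Every compact subinterval of \((0,x^*)\) has a complex neighborhood on which, uniformly,
\[p_n(x)=\mathcal E_n(w_+)\big(1+O(1/n)\big)+\mathcal E_n(w_-)\big(1+O(1/n)\big).\]
In particular, uniformly for \(\varphi\) in compact subsets of \((0,\frac{\pi}{r+1})\),
\begin{align}\nonumber
p_n(\rho(\varphi))={}&2\Big(\frac{\sin r\varphi}{\sin\varphi}\Big)^n\exp\Big\{nr\Big(\frac{\sin(r+1)\varphi}{\sin r\varphi}\cos\varphi-1\Big)\Big\}\Big(\frac{\sin r\varphi}{\sin(r+1)\varphi}\Big)^{\frac r2+\nu+\kappa}\\ \label{cos}
&\times R_r^{-1/2}\prod_{\ell=1}^{r-1}R_\ell^{-m_\ell}\ \Big\{\cos\big(nf(\varphi)-g(\varphi)\big)+O(1/n)\Big\}.
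\end{align}
\end{theorem}

\begin{proof}
Fix a point \(z_0\) of type (B) or (E), and use in Lemma \ref{INT} the matrix \(Q\) of Lemma \ref{MAX}. The modulus of \(\chi(QVQ^*)\) is constant on \(\mathcal U\). Hence, for \(z\) near \(z_0\), the part of the integral away from the maximum points is exponentially smaller than the contribution of each of them.

Consider first \(z=z_0\), and put \(\Phi=\Psi-\log\det\). Near \(U\) write \(V=Ue^{iH}\), and expand \(H\) in an orthonormal basis of the Hermitian elements of \(\mathcal A\). By (\ref{exact}),
\begin{equation}\label{taylor}
\Phi(QVQ^*)-\Phi(M)=-\tfrac12\tr\big(H(H-F[UH]U)\big)+O(\|H\|^3).
\end{equation}
The map \(H\mapsto QUHQ^*\) conjugates \(H\mapsto F[UH]U\) to \(T\). So \(-\Hess\Phi\) has the same eigenvalues as \(1-T\), and its real part is positive definite by Lemma \ref{MAX}. Theorem \ref{SP} applies. It also applies to \(C_n\), where the only maximum is at \(V=1\) and the negative Hessian is the identity. The Haar density has the same value at the centers of the two charts. Thus the neighborhood of \(U\) contributes
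\begin{equation}\label{contr}
\frac{e^{n(\Psi(M)-2r)}}{\epsilon_nz^{\nu_r}\chi(M)}\,\frac{1+O(1/n)}{\sqrt{\det(1-T)}}=\frac{e^{nr(w-1)}}{(w-1)^nw^\nu}\,\frac{1+O(1/n)}{\sqrt{\det(1-T)}}
\end{equation}
to \(p_n(z^2)\). In case (B) the point \(U^*\) corresponds to \(M^*\), and it contributes the same expression with \(w=w_-\).

By (\ref{det}), the root in (\ref{contr}) is \(\pm D_r^{1/2}\prod_\ell D_\ell^{m_\ell}\). It is the product of the principal roots of eigenvalues in the right half-plane. So it is continuous on the domain (E) and up to both sides of the interval \(0<z<\sqrt{x^*}\), and the sign is constant. As \(z\to\infty\) all eigenvalues of \(1-T\) tend to one, so the sign is plus. Hence (\ref{contr}) equals \(\mathcal E_n(w)(1+O(1/n))\).

For \(z\) near \(z_0\) we keep \(Q\) fixed. The critical point is now \(U(z)=Q^{-1}M(z)(Q^*)^{-1}\), where \(M(z)\) is formed with the continued root \(w\). It need not be unitary. However, the Haar measure is the restriction of an invariant holomorphic volume form on the invertible elements of \(\mathcal A\). The leading term in Theorem \ref{SP} is invariant, up to sign, under holomorphic changes of coordinates. We may therefore compute it in the chart \(V=U(z)e^{iH}\), in which (\ref{exact}) and (\ref{taylor}) remain valid. The sign is fixed by continuity. So (\ref{contr}) holds uniformly near \(z_0\).

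By compactness we obtain (b), and (a) on compact sets. The quotient \(p_n(x)/\mathcal E_n(w(x))\) is holomorphic at infinity, with value one, because \(w(x)-1\sim1/x\). The maximum principle then gives all of (a). Formula (\ref{cos}) follows by taking the modulus and the argument of \(\mathcal E_n(w_+)\).
\end{proof}

\begin{remark}
For distinct letters, (\ref{cos}) becomes \cite[Theorem 3.1]{N} after Stirling's formula is applied to the normalization used there. For the power \(Y=X^r\), the complex amplitude for independent square factors is multiplied by
\[\frac{1}{w^{r(r-1)/2}\,(2-w)(3-2w)\cdots(r-(r-1)w)}.\]
\end{remark}

\begin{remark}
Part (a) can be checked against the genus expansion. Let the factors be square and \(H_n=n^{-r}Y^*Y\). The coefficient of \(x^{-2}\) in \(\log(x^{-n}p_n(x))\) is \(\frac12(\operatorname{Var}\tr H_n-\E\tr H_n^2)\), and \(\E\tr H_n^2=(r+1)n+O(1/n)\) by \cite{DP}. Since \(\log D_\ell(w(x))=-\binom{\ell+1}{2}x^{-2}+O(x^{-3})\), we get
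\[\lim_{n\to\infty}\operatorname{Var}\tr H_n=\binom{r+1}{2}+\sum_{\ell=1}^{r-1}\ell(\ell+1)\,m_\ell .\]
For \(Y=X^r\) this is \(r(r+1)(2r+1)/6\), the value found in \cite[Section 2.4.2]{DP} by counting planar pairings.
\end{remark}

We turn to the zeros \(x_{n,1},\ldots,x_{n,n}\) of \(p_n\), listed with multiplicity by decreasing real part. Their reality is not known in advance and has to come out of the asymptotics.

\begin{theorem}[Location and distribution of the zeros]\label{ZD}
Under the assumptions of Theorem \ref{PR}, let \(\varepsilon>0\). For all large \(n\) and \(\varepsilon n\leq k\leq(1-\varepsilon)n\), the zero \(x_{n,k}\) is real and simple, and uniformly in \(k\)
\begin{equation}\label{zeros}
x_{n,k}=\rho(\psi)-\frac{g(\psi)}{\pi n\,v(\rho(\psi))}+O(n^{-2}),\qquad\text{where}\quad f(\psi)=\frac{\pi(k-\frac12)}{n}.
\end{equation}
The normalized zero counting measures converge weakly to \(\mu_r\). Every neighborhood of \([0,x^*]\) eventually contains all zeros, and nonreal zeros can accumulate only at \(0\) and \(x^*\).
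\end{theorem}

\begin{proof}
Choose a compact interval \(I\subset(0,x^*)\) on which \(f/\pi\) takes all values in \([\varepsilon/2,1-\varepsilon/2]\). Regard \(\Theta_n=nf-g\) as a function of \(x\) and continue it analytically to a neighborhood of \(I\). By (\ref{f}),
\[\mathcal E_n(w_-)/\mathcal E_n(w_+)=e^{2i\Theta_n},\qquad\Theta_n'=-\pi nv+O(1),\qquad\Theta_n''=O(n).\]
For large \(n\) and \(\varepsilon n-1\leq k\leq(1-\varepsilon)n\) there is a unique \(\xi_k\in I\) with \(\Theta_n(\xi_k)=k\pi\). We claim that exactly \(k\) zeros have real part greater than \(\xi_k\), and that none has real part equal to \(\xi_k\).

Consider \(h(x)=p_n(x)/\mathcal E_n(w(x))\) on the half-line \(x=\xi_k-iy\), \(y\geq0\), with the boundary value \(w=w_+\) at \(y=0\). For \(0\leq y\leq y_0\), with \(y_0\) small and fixed,
\[e^{2i\Theta_n(x)}=\exp\big(-2\pi nv(\xi_k)y+O(y+ny^2)\big)=e^{-2\pi nv(\xi_k)y}+O(1/n).\]
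Theorem \ref{PR} therefore gives \(h=1+e^{-2\pi nv(\xi_k)y}+O(1/n)\) for \(y\leq y_0\), and \(h=1+O(1/n)\) for \(y\geq y_0\). So \(\re h>0\) on the half-line. Moreover \(h(\xi_k)\) is real and \(h(\infty)=1\). Hence the arguments of \(p_n\) and of \(\mathcal E_n(w)\) have the same increment along it.

On the half-line \(\im w>0\), so principal arguments of the factors in (\ref{En}) give a continuous argument of \(\mathcal E_n(w)\). It runs from \(-n\pi/2\) at \(\xi_k-i\infty\) to \(-\Theta_n(\xi_k)=-k\pi\) at \(\xi_k\). By conjugation symmetry, \(\arg p_n\) increases by \((n-2k)\pi\) along the whole vertical line, traversed upwards. Each zero on the left contributes \(\pi\) and each zero on the right \(-\pi\). This proves the claim.

The strip \(\xi_k<\re x<\xi_{k-1}\) thus contains exactly one zero, namely \(x_{n,k}\). It is simple, and it is real because \(p_n\) has real coefficients. By (\ref{cos}), \(\Theta_n(x_{n,k})=(k-\frac12)\pi+O(1/n)\), and Taylor expansion gives (\ref{zeros}). As \(\varepsilon\) is arbitrary, (\ref{zeros}) and (\ref{f}) imply weak convergence. The last assertion follows from this and Theorem \ref{PR}(a).
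\end{proof}

In terms of the local spacing \(1/(nv)\), each maximal repeat of length \(\ell\) shifts the zeros near \(\rho(\varphi)\) by \((\ell\varphi-\theta_\ell(\varphi))/\pi\) spacings. These shifts cannot compensate for one another.

\begin{theorem}[The zeros determine the repeats]\label{INV}
Consider two words of the same length \(r\), each with fixed parameters satisfying (\ref{comp}), and mark the data of the second by a tilde. The following are equivalent.

(i) \(x_{n,\lfloor tn\rfloor}-\tilde x_{n,\lfloor tn\rfloor}=o(1/n)\) for every \(t\) in some nonempty open subinterval of \((0,1)\).

(ii) \(\nu=\tilde\nu\) and \(m_\ell=\tilde m_\ell\) for all \(\ell\).
\end{theorem}

\begin{proof}
By (\ref{zeros}), statement (i) says that \(g=\tilde g\) on an interval, so (ii) implies (i). Conversely, assume (i). The real rational function
\[\Omega(w)=w^{\nu-\tilde\nu}\prod_{\ell=1}^{r-1}D_\ell(w)^{m_\ell-\tilde m_\ell}\]
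has argument \(\tilde g-g\) at \(w_+\), so \(\Omega(w_+)=\Omega(w_-)\) on that interval. With \(\zeta=e^{2i\varphi}\) and \(\omega(\zeta)=(\zeta^{r+1}-1)/(\zeta^r-1)\) we have \(w_+=\omega(\zeta)\) and \(w_-=\omega(\zeta)/\zeta\). Hence \(\Omega(\omega(\zeta))=\Omega(\omega(\zeta)/\zeta)\) identically in \(\zeta\).

Let \(w\neq w'\) be any two roots of (\ref{tri}) for some \(x\neq0\), and put \(\zeta=w/w'\). Then \(\zeta^{r+1}(w'-1)=w-1\), that is, \(w(\zeta^r-1)=\zeta^{r+1}-1\). As \(\zeta\neq1\), this forces \(\zeta^r\neq1\) and \(w=\omega(\zeta)\). Therefore \(\Omega\) takes the same value, possibly \(\infty\), at all roots of (\ref{tri}).

Suppose that \(m_\ell\neq\tilde m_\ell\) for some \(\ell\), so that \(r\geq2\). Then \(1+1/\ell\) is a zero or a pole of \(\Omega\). Choose \(x\) so that it is a root of (\ref{tri}). All roots are then zeros or poles of \(\Omega\), hence nonnegative. This is impossible, since their sum is zero for \(r\geq2\). So \(m_\ell=\tilde m_\ell\) for all \(\ell\), and (\ref{g}) gives \(\nu=\tilde\nu\).
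\end{proof}

For example, with square factors the words \(aabb\) and \(abba\) both have two maximal repeats of length one, and their bulk zeros agree up to \(O(n^{-2})\). The word \(abab\) has one maximal repeat of length two, and its zeros differ from theirs at order \(1/n\).

Finally we show that the reality of all zeros \cite[Lemma 2.1]{N} does not extend to words. Here the dimension is fixed and the word grows.

\begin{theorem}[Nonreal zeros]\label{NR}
Fix \(n\geq2\), let \(W_1,W_2,W_3\) be independent \(n\times n\) Ginibre matrices, and let \(Y=(W_1^2W_2^2W_3^2)^s\). With \(c_n=\E|\det Y|^2\), we have coefficientwise
\[c_n^{-1}P_n\big(c_n^{1/n}x\big)=x^n+(-1)^n+O(s^{-1/2}),\qquad s\to\infty.\]
So for all large \(s\) the polynomial \(P_n\) has no real zero if \(n\) is even, and exactly one if \(n\) is odd.
\end{theorem}

\begin{proof}
We have \(P_n(x)=\sum_k(-1)^kc_kx^{n-k}\), where \(c_k\) is the expected squared Hilbert-Schmidt norm of the exterior power \(\Lambda^kY\). Put \(t=2s\). Constants may depend on \(n\). The eigenvalues \(\lambda_1>\ldots>\lambda_n\) of \(W_i^*W_i\) have a density proportional to \(\prod_{j<l}(\lambda_j-\lambda_l)^2\prod_je^{-\lambda_j}\). We use the Laguerre case of Selberg's integral,
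\[\int_{(0,\infty)^k}\prod_{j<l}(\lambda_j-\lambda_l)^2\prod_j\lambda_j^be^{-\lambda_j}\,d\lambda=\prod_{j=0}^{k-1}(j+1)!\,(b+j)!.\]
With \(k=n\) it gives \(c_n=(\E|\det W_1|^{2t})^3\asymp(t!)^{3n}\,t^{3\binom n2}\). For \(0<k<n\), the bound \(\lambda_j-\lambda_l\leq\lambda_j\) for \(j\leq k<l\) gives, in operator norm,
\begin{equation}\label{rad}
\E\|\Lambda^kW_i\|^{2t}=\E(\lambda_1\cdots\lambda_k)^t=O\Big((t!)^k\,t^{2k(n-k)+\binom k2}\Big).
\end{equation}
On the event \(\lambda_{k+1}>\lambda_k/4\) we have \(e^{-\lambda_{k+1}}\leq e^{-\lambda_{k+1}/2-\lambda_k/8}\). So this event contributes at most \((t!)^k\,t^{O(1)}(8/9)^t\) to (\ref{rad}). In the estimate
\[c_k\leq\binom nk\,\E\big\|\Lambda^k(W_1^2W_2^2W_3^2)\big\|^t\]
we may therefore assume that \(\lambda_{k+1}\leq\lambda_k/4\) for all three matrices.

Let \(\mathcal L_i\) and \(\mathcal R_i\) be the spans of the first \(k\) left and right singular vectors of \(W_i\). These six subspaces are independent, uniformly distributed, and independent of the singular values. Put \(B_i=\Lambda^kW_i/\|\Lambda^kW_i\|\), and let \(u,u'\) be unit vectors spanning \(\Lambda^k\mathcal R_i\) and \(\Lambda^k\mathcal L_j\). Then \(B_i^*B_i\leq\frac14+\frac34uu^*\) and \(B_jB_j^*\leq\frac14+\frac34u'u'^*\). The inequality \(\|B_iB_j\|\leq\frac12\|B_i^*B_i+B_jB_j^*\|\) of \cite{BK} yields
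\[\|B_iB_j\|\leq1-\tfrac38\big(1-|u^*u'|\big)\leq e^{-c\delta^2}.\]
Here \(c>0\) is a constant and \(\delta\) is the largest principal angle between \(\mathcal R_i\) and \(\mathcal L_j\), so that \(|u^*u'|\leq\cos\delta\).

The five pairs of neighbors in \(W_1W_1W_2W_2W_3W_3\) compare the consecutive members of the sequence
\[\mathcal L_1,\ \mathcal R_1,\ \mathcal L_2,\ \mathcal R_2,\ \mathcal L_3,\ \mathcal R_3.\]
The five angles \(\delta_1,\ldots,\delta_5\) are independent. Each is less than \(y\) with probability \(O(y^{2k(n-k)})\), since the Grassmannian has real dimension \(2k(n-k)\). Hence \(\E\exp(-ct\max_j\delta_j^2)=O(t^{-5k(n-k)})\). Together with (\ref{rad}) this gives
\[c_k=O\Big((t!)^{3k}\,t^{k(n-k)+3\binom k2}\Big),\qquad\text{and so}\qquad c_k/c_n^{k/n}=O\big(t^{-k(n-k)/2}\big).\]
This is the stated limit. Its zeros are simple, which gives the count of real zeros.
\end{proof}

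\begin{remark}
Theorems \ref{ZD} and \ref{NR} concern opposite limits. We have not decided whether, for a fixed word and large \(n\), the \(o(n)\) zeros near \(0\) and \(x^*\) are real as well.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AEK} O. Ajanki, L. Erd\H{o}s, T. Kr\"uger, Stability of the matrix Dyson equation and random matrices with correlations, Probab. Theory Related Fields 173 (2019).
\bibitem{AIK} G. Akemann, J. Ipsen, M. Kieburg, Products of rectangular random matrices: singular values and progressive scattering, Phys. Rev. E 88 (2013).
\bibitem{AGT} N. Alexeev, F. G\"otze, A. Tikhomirov, Asymptotic distribution of singular values of powers of random matrices, Lith. Math. J. 50 (2010).
\bibitem{BK} R. Bhatia, F. Kittaneh, On the singular values of a product of operators, SIAM J. Matrix Anal. Appl. 11 (1990).
\bibitem{DP} G. Dubach, Y. Peled, On words of non-Hermitian random matrices, Ann. Probab. 49 (2021), arXiv:1904.04312.
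\bibitem{GHW} A. Guionnet, J. Huang, X. Wang, Bulk universality for polynomials of Wigner matrices, arXiv:2612.10014.
\bibitem{G} D. Gusfield, Algorithms on Strings, Trees, and Sequences, Cambridge University Press, 1997.
\bibitem{HT} U. Haagerup, S. Thorbj{\o}rnsen, A new application of random matrices: \(\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))\) is not a group, Ann. of Math. 162 (2005).
\bibitem{KM} Z. Kabluchko, A. Marynych, Real-rootedness of \(\sum_{k=0}^n\binom nk^\gamma z^k\) and \(\sum_{k=0}^\infty z^k/(k!)^\gamma\), arXiv:2611.40129.
\bibitem{KZ} A. Kuijlaars, L. Zhang, Singular values of products of Ginibre random matrices, multiple orthogonal polynomials and hard edge scaling limits, Comm. Math. Phys. 332 (2014).
\bibitem{LSZ} P. Littelmann, H.-J. Sommers, M. Zirnbauer, Superbosonization of invariant random matrix ensembles, Comm. Math. Phys. 283 (2008).
\bibitem{N} T. Neuschel, Plancherel-Rotach formulae for average characteristic polynomials of products of Ginibre random matrices and the Fuss-Catalan distribution, Random Matrices Theory Appl. 3 (2014), arXiv:1311.0365.
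\bibitem{SD} M. Seleznova, N. D\"ornemann, Large powers of Ginibre matrices: singular-value statistics via eigenvalue traces, arXiv:2611.41087.
\bibitem{VA} W. Van Assche, Asymptotics of the coefficients of polynomials, asymptotic zero distribution and free probability, arXiv:2609.12717.
\end{thebibliography}

\end{document}
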